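# A SHORT PROOF OF THE PAC GUARANTEE FOR PESSIMISTIC MODEL-BASED ACTOR-CRITIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pessimistic model-based actor-critic (PeMACO) is an offline reinforcement learning algorithm whose suboptimality under partial coverage is bounded by the sum of a statistical error, an optimization error, and a transfer error. However, the existing proof of this guarantee takes eight lemmas and repeatedly converts between the learned and the true dynamics. We give a self-contained proof with no auxiliary lemmas. One telescoping sum produces three terms, and an elementary estimate turns each term into one of the three errors. The algorithm, step size, and assumptions are unchanged, while the coefficients of the statistical and transfer errors become smaller. A two-state example shows that both new coefficients are optimal up to absolute constants.

## 1 INTRODUCTION

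Offline reinforcement learning (RL) seeks a good policy from a fixed collection of transitions (Levine et al., 2020). Such data rarely cover every policy, so a realistic goal is to compete with the policies they do cover. Model-based methods reach this goal by evaluating each policy in the worst transition model that fits the data (Uehara & Sun, 2021).

PeMACO (Anonymous, n.d.) pairs this pessimistic evaluation with natural policy gradient updates. Its main theorem bounds the gap between a covered comparator policy and the best iterate. The original proof evaluates the comparator in the critic's model, which changes at every iteration. Returning to the true model takes three applications of a simulation lemma, two of them with auxiliary reward functions. The proof also uses the performance difference lemma and a matrix estimate for the smoothness of log-linear policies. This raises a question: *can the three error terms be read directly from the Bellman equation and the policy update?*

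In this work, we show that they can. We make three contributions. First, we prove the full theorem from one identity and three short estimates, without ever evaluating the comparator in a learned model. Second, this argument reduces the coefficient of the statistical error to $\gamma/(1-\gamma)^2$, and that of the transfer error from $2|\mathcal A|/(1-\gamma)^2$ to $\sqrt{2|\mathcal A|}/(1-\gamma)^{3/2}$. Third, we show that neither coefficient can be reduced by more than an absolute constant factor.

## 2 RELATED WORK

**Model-based offline RL:** The constraint set and concentrability coefficient used by PeMACO come from Uehara & Sun (2021). The only previous proof of the PeMACO theorem that we know is that of Anonymous (n.d., Appendices A–C). Hong et al. (2024) prove a bound of the same form for a related mirror ascent algorithm, with a model error coefficient of order $(1-\gamma)^{-3}$.

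**Pessimistic actor-critic algorithms:** The closest arguments are the model-free analyses of Xie et al. (2021) and Zanette et al. (2021); see also the survey of Jiang & Xie (2025). They already measure the actor's progress under the comparator's true occupancy measure, and we borrow this idea. Li et al. (2026) extend the approach to parametric policies by combining a generalized performance difference lemma with a regret lemma for smooth policy classes, in the style of Agarwal et al. (2021). To reach the PeMACO theorem by that route, one would need both lemmas, a verification of the critic conditions and of smoothness, and a bound on the compatible approximation error. Our proof forms no Bellman errors along the learner's trajectories, and it replaces the regret lemma and the smoothness estimate by a single Taylor expansion in one real variable.

**Proof techniques:** The individual devices are classical. Our contribution is their combination into a direct proof, together with the sharp coefficients. The telescoping identity is a discounted instance of the extended value difference lemma (Cai et al., 2020, Lemma 4.2; Efroni et al., 2020, Lemma 1), which generalizes a lemma of Kakade & Langford (2002). The Taylor step is the argument behind Hoeffding's lemma (Hoeffding, 1963), as used for exponential weights (Cesa-Bianchi & Lugosi, 2006). Running exponential weights at each state goes back to Even-Dar et al. (2009), and Alfano & Rebeschini (2022), among others, treat log-linear policy updates as mirror descent. The change of measure through the initial distribution appears in Agarwal et al. (2021) and in the original proof. We derive every step below and invoke none of these results.

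## 3 PRELIMINARIES

**Markov decision processes:** Fix a measurable state space $\mathcal S$, a finite action space $\mathcal A$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\mu_0$. We take $|\mathcal A|\ge2$, since otherwise all policies coincide. For a transition model $P$, write $PV(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$. The expected discounted returns $V_P^\pi(s)$ and $Q_P^\pi(s,a)$ of a policy $\pi$ lie in $[0,(1-\gamma)^{-1}]$ and satisfy the Bellman equations

$$Q_P^\pi=r+\gamma PV_P^\pi,\qquad V_P^\pi(s)=\mathbb E_{b\sim\pi(\cdot|s)}Q_P^\pi(s,b).\tag{1}$$

When used as a number, $V_P^\pi$ means $\mathbb E_{s\sim\mu_0}V_P^\pi(s)$. The occupancy measure is $d_P^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathrm{Law}(s_h,a_h)$, where the trajectory starts from $\mu_0$ and follows $\pi$ and $P$. We use the same symbol for its state marginal.

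**Offline data:** The true model is $P^*$. The learner has a model class $\mathcal M$ and a dataset $\mathcal D$, from which it computes a maximum likelihood estimate $\widehat P$. We write $\mathbb E_{\mathcal D}$ for the average over the state-action pairs in $\mathcal D$, and $\mathrm{TV}(P,P')$ for the function $(s,a)\mapsto\sup_E|P(E|s,a)-P'(E|s,a)|$.

## 4 PEMACO: THE CRITIC AND THE ACTOR

We recall the algorithm of Anonymous (n.d.). Given a radius $\xi$ and features $\phi_{s,a}\in\mathbb R^d$, it uses the constraint set and policy class

$$\mathcal M_{\mathcal D}=\{P\in\mathcal M:\mathbb E_{\mathcal D}[\mathrm{TV}(\widehat P,P)^2]\le\xi\},\qquad \Pi_\theta=\{\pi_\theta(a|s)\propto e^{\theta\cdot\phi_{s,a}}:\theta\in\mathbb R^d\}.$$

Its regression loss is $\|f\|_{P,\pi}^2=\mathbb E_{s\sim d_P^\pi,\,a\sim\mathrm{Unif}(\mathcal A)}[f(s,a)^2]$.

**Algorithm 1 (PeMACO).** Write $\pi_t=\pi_{\theta_t}$ and start from the uniform policy $\pi_0$. For $t=0,\dots,T-1$:

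- *Critic:* choose $P_t\in\arg\min_{P\in\mathcal M_{\mathcal D}}V_P^{\pi_t}$ and set $Q_t=Q_{P_t}^{\pi_t}$.
- *Actor:* choose $w_t\in\arg\min_{\|w\|_2\le W}\|Q_t-w\cdot\phi\|_{P_t,\pi_t}^2$ and set $\theta_{t+1}=\theta_t+\eta w_t$.

**Assumption 1 (Oracle).** *For each $\pi\in\Pi_\theta$, a minimizer of $V_P^\pi$ over $\mathcal M_{\mathcal D}$ is available.*

## 5 THEORETICAL GUARANTEES FOR PEMACO

Fix a comparator policy $\pi^\dagger$, which need not belong to $\Pi_\theta$. The remaining assumptions are also those of the original theorem.

**Assumption 2 (Data).** *The state-action pairs in $\mathcal D$ are i.i.d. from a distribution $\rho$, and their successor states are drawn from $P^*$.*

**Definition 1 (Distribution shift).** *Let $C_{\pi^\dagger}$ be the least nonnegative constant such that*

$$\mathbb E_{d_{P^*}^{\pi^\dagger}}[\mathrm{TV}(P,P^*)^2]\le C_{\pi^\dagger}\,\mathbb E_\rho[\mathrm{TV}(P,P^*)^2]\quad\text{for all }P\in\mathcal M.$$

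*Let $\kappa=\sup_s d_{P^*}^{\pi^\dagger}(s)/\mu_0(s)$, understood as the least constant with $d_{P^*}^{\pi^\dagger}\le\kappa\mu_0$ as measures on $\mathcal S$. Bounds involving $\kappa=\infty$ are vacuous.*

**Assumption 3 (Partial coverage).** $C_{\pi^\dagger}<\infty$.

**Assumption 4 (Approximation).** *For all $P\in\mathcal M$ and $\pi\in\Pi_\theta$,*

$$\inf_{\|w\|_2\le W}\|Q_P^\pi-w\cdot\phi\|_{P,\pi}\le\varepsilon_{\rm approx}.$$

**Definition 2 (Estimation error).** $\varepsilon_{\rm est}=\sup_{P\in\mathcal M_{\mathcal D}}\big(\mathbb E_\rho[\mathrm{TV}(P,P^*)^2]\big)^{1/2}$.

The idea of the proof is to telescope the critic's value function along a trajectory of $\pi^\dagger$ in the true model. This leaves three terms: (a) a one-step model error, (b) the comparator's advantage according to the linear fit of $Q_t$, and (c) the same advantage for the residual of the fit. All three are averages under $d_{P^*}^{\pi^\dagger}$, which does not depend on $t$. The proofs are in the Appendix.

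**Theorem 1.** *Suppose that Assumptions 1–4 hold, that $\|\phi_{s,a}\|_2\le B$ for all $(s,a)$, and that $\xi$ is chosen so that $P^*\in\mathcal M_{\mathcal D}$ with probability at least $1-\delta$. Run Algorithm 1 with $\eta=\sqrt{\frac{2\log|\mathcal A|}{B^2W^2(T+1)}}$. Then, with probability at least $1-\delta$,*

$$V_{P^*}^{\pi^\dagger}-\max_{0\le t\le T}V_{P^*}^{\pi_t}\le\underbrace{\frac{\gamma\sqrt{C_{\pi^\dagger}}}{(1-\gamma)^2}\,\varepsilon_{\rm est}}_{\text{statistical error}}+\underbrace{\frac{BW}{1-\gamma}\sqrt{\frac{2\log|\mathcal A|}{T+1}}}_{\text{optimization error}}+\underbrace{\frac{\sqrt{2|\mathcal A|\kappa}}{(1-\gamma)^{3/2}}\,\varepsilon_{\rm approx}}_{\text{transfer error}}.$$

This implies Theorem 1 of Anonymous (n.d.) term by term. The **statistical error** there is $c_1\sqrt{C_{\pi^\dagger}}\,\varepsilon_{\rm est}$ for some constant $c_1$, and the original proof gives

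$$c_1=\frac{\gamma}{(1-\gamma)^2}+\frac{4\gamma BW}{(1-\gamma)^3}+\frac{4\gamma|\mathcal A|}{(1-\gamma)^3}\Big(BW+\frac{\gamma}{1-\gamma}\Big).$$

We need only the first summand. The **optimization error** is identical. The **transfer error** there is $2|\mathcal A|(1-\gamma)^{-2}\sqrt\kappa\,\varepsilon_{\rm approx}$, which is larger than ours by the factor $\sqrt{2|\mathcal A|/(1-\gamma)}$.

**Remark.** The proof is deterministic on the event $P^*\in\mathcal M_{\mathcal D}$, so it covers all comparators simultaneously. Like the original, it also bounds the mean suboptimality of $\pi_0,\dots,\pi_T$.

The next result, which is not needed for Theorem 1, shows that our two coefficients are within factors $2$ and $2\sqrt2$ of the best possible.

**Proposition 1.** *Fix $\gamma\in(0,1)$ and $\mathcal A$, and put $q=1-1/|\mathcal A|$. Suppose that constants $\alpha,\beta$ satisfy, with probability at least $1-\delta$ on every instance of Theorem 1,*

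$$V_{P^*}^{\pi^\dagger}-\max_{0\le t\le T}V_{P^*}^{\pi_t}\le\alpha\sqrt{C_{\pi^\dagger}}\,\varepsilon_{\rm est}+\beta\sqrt\kappa\,\varepsilon_{\rm approx}+o(1)\qquad(T\to\infty).$$

*Then $\alpha\ge q\gamma/(1-\gamma)^2$ and $\beta\ge q\sqrt{|\mathcal A|}/(1-\gamma)^{3/2}$.*

## 6 DISCUSSION

Keeping the comparator in the true model shortens the analysis of PeMACO and removes the dependence of the statistical coefficient on $|\mathcal A|$, $B$, and $W$.

Since each subroutine's optimality is used only once, the proof also tolerates inexact computation. If the critic returns a feasible model whose value is within $\zeta$ of the minimum, the bound increases by $\zeta$. If the actor returns a feasible vector whose squared loss is within $\zeta'$ of the minimum, $\varepsilon_{\rm approx}$ is replaced by $(\varepsilon_{\rm approx}^2+\zeta')^{1/2}$. Proposition 1 concerns this algorithm and these error measures. It is not a minimax lower bound in the sample size.

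## REFERENCES

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98):1–76, 2021.

C. Alfano and P. Rebeschini. Linear convergence for natural policy gradient with log-linear policy parametrization. arXiv:2209.15382, 2022.

Anonymous. Pessimistic model-based actor-critic for offline reinforcement learning: Theory and algorithms. Manuscript under double-blind review, n.d.

Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. In *ICML*, 2020. arXiv:1912.05830.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Y. Efroni, L. Shani, A. Rosenberg, and S. Mannor. Optimistic policy optimization with bandit feedback. In *ICML*, 2020. arXiv:2002.08243.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736, 2009.

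W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

M. Hong, Z. Zhang, Y. Wu, and Y. Xu. MoMA: Model-based mirror ascent for offline reinforcement learning. arXiv:2401.11380, 2024.

N. Jiang and T. Xie. Offline reinforcement learning in large state spaces: Algorithms and guarantees. arXiv:2510.04088, 2025.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

S. Levine, A. Kumar, G. Tucker, and J. Fu. Offline reinforcement learning: Tutorial, review, and perspectives on open problems. arXiv:2005.01643, 2020.

X. Li, Y. Zhang, and N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

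T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. In *NeurIPS*, 2021.

A. Zanette, M. J. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. In *NeurIPS*, 2021.

## A PROOF OF THEOREM 1

Work on the event $P^*\in\mathcal M_{\mathcal D}$. For the analysis only, run one more iteration to define $P_T$, $w_T$, and $\pi_{T+1}$. Fix $t\le T$ and write

$$V_t(s)=V_{P_t}^{\pi_t}(s),\qquad f_t(s,a)=w_t\cdot\phi_{s,a},\qquad e_t=Q_t-f_t.$$

Throughout, $\mathbb E$ is taken over $(s,a)\sim d_{P^*}^{\pi^\dagger}$ and $b\sim\pi_t(\cdot|s)$.

Since $V_t$ is bounded, every trajectory satisfies $\sum_{h\ge0}\gamma^h\big(\gamma V_t(s_{h+1})-V_t(s_h)\big)=-V_t(s_0)$. Add the discounted rewards, average over trajectories of $\pi^\dagger$ under $P^*$, and then substitute for $r$ and $V_t(s)$ using (1) for $(P_t,\pi_t)$:

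$$\begin{aligned}(1-\gamma)\big(V_{P^*}^{\pi^\dagger}-V_{P_t}^{\pi_t}\big)&=\mathbb E\big[r(s,a)+\gamma P^*V_t(s,a)-V_t(s)\big]\\&=\underbrace{\gamma\,\mathbb E[(P^*-P_t)V_t(s,a)]}_{\rm(a)}+\underbrace{\mathbb E[f_t(s,a)-f_t(s,b)]}_{\rm(b)}+\underbrace{\mathbb E[e_t(s,a)-e_t(s,b)]}_{\rm(c)}.\end{aligned}\tag{2}$$

**Bound (a).** Since $0\le V_t\le(1-\gamma)^{-1}$, the Cauchy–Schwarz inequality and Definitions 1 and 2 give

$${\rm(a)}\le\frac{\gamma}{1-\gamma}\,\mathbb E[\mathrm{TV}(P_t,P^*)]\le\frac{\gamma}{1-\gamma}\sqrt{C_{\pi^\dagger}}\,\varepsilon_{\rm est}.$$

**Bound (b).** For fixed $(s,a)$, consider

$$g(u)=\log\pi_{\theta_t+uw_t}(a|s)=\log\pi_t(a|s)+uf_t(s,a)-\log\sum_{a'}\pi_t(a'|s)e^{uf_t(s,a')}.$$

Then $g'(0)=f_t(s,a)-\mathbb E[f_t(s,b)\mid s]$. Also, $-g''(u)$ is the variance of $f_t(s,\cdot)$ under $\pi_{\theta_t+uw_t}(\cdot|s)$, which is at most $B^2W^2$ because $|f_t|\le BW$. Hence $g(\eta)-g(0)\ge\eta g'(0)-\eta^2B^2W^2/2$. Taking expectations and writing $\ell_t=\mathbb E[\log\pi_t(a|s)]$, we obtain

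$${\rm(b)}\le\frac{\ell_{t+1}-\ell_t}{\eta}+\frac{\eta B^2W^2}{2}.$$

**Bound (c).** Whether or not $a=b$, we have $(e_t(s,a)-e_t(s,b))^2\le2\sum_{a'}e_t(s,a')^2$. On $\mathcal S$ we have $d_{P^*}^{\pi^\dagger}\le\kappa\mu_0\le\frac{\kappa}{1-\gamma}d_{P_t}^{\pi_t}$, because the $h=0$ term of $d_{P_t}^{\pi_t}$ is $(1-\gamma)\mu_0$. By Cauchy–Schwarz, the choice of $w_t$, and Assumption 4,

$${\rm(c)}\le\Big(2\,\mathbb E\sum_{a'}e_t(s,a')^2\Big)^{1/2}\le\sqrt{\frac{2|\mathcal A|\kappa}{1-\gamma}}\;\|e_t\|_{P_t,\pi_t}\le\sqrt{\frac{2|\mathcal A|\kappa}{1-\gamma}}\;\varepsilon_{\rm approx}.$$

Now average (2) over $t=0,\dots,T$. Since $\ell_0=-\log|\mathcal A|$ and $\ell_{T+1}\le0$, the average of (b) is at most

$$\frac{\log|\mathcal A|}{\eta(T+1)}+\frac{\eta B^2W^2}{2}=BW\sqrt{\frac{2\log|\mathcal A|}{T+1}}.$$

Finally, $P^*\in\mathcal M_{\mathcal D}$ and the choice of $P_t$ give $V_{P_t}^{\pi_t}\le V_{P^*}^{\pi_t}\le\max_{0\le k\le T}V_{P^*}^{\pi_k}$. Dividing by $1-\gamma$ proves the theorem. ∎

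## B PROOF OF PROPOSITION 1

Take two states: an initial state $x$ with reward $1$, and an absorbing state $z$ with reward $0$. Under $P^*$, action $1$ keeps the process at $x$. Every other action moves it to $z$ with probability $p\in(0,1]$ and otherwise keeps it at $x$. Let $\pi^\dagger$ always play action $1$, so that $\kappa=1$. Take $\rho=d_{P^*}^{\pi^\dagger}$, the point mass at $(x,1)$, and take $\xi=1$, so that $\mathcal M_{\mathcal D}=\mathcal M$ surely. The uniform policy has value and suboptimality

$$v=\frac1{1-\gamma+\gamma qp},\qquad\Delta=\frac1{1-\gamma}-v=\frac{\gamma qp\,v}{1-\gamma}.$$

In both instances below, $B=1$ and every iterate is uniform, so the gap equals $\Delta$ for all $T$.

**The statistical coefficient.** Let $\mathcal M=\{P^*,P'\}$, where under $P'$ action $1$ behaves like the other actions. Then $C_{\pi^\dagger}=1$ and $\varepsilon_{\rm est}=p$. Let the vectors $\phi_{x,a}$ be the standard basis of $\mathbb R^{|\mathcal A|}$, let $\phi_{z,a}=0$, and let $W=\sqrt{|\mathcal A|}/(1-\gamma)$. Every Q function is represented exactly, so $\varepsilon_{\rm approx}=0$.

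The uniform policy has strictly smaller value under $P'$ than under $P^*$, so the critic selects $P'$. The actor then selects $w_t=Q_t(x,\cdot)$. This vector is constant, so the policy stays uniform. Thus $\alpha\ge\Delta/p$, which tends to $q\gamma/(1-\gamma)^2$ as $p\to0$.

**The transfer coefficient.** Let $p=1$ and $\mathcal M=\{P^*\}$, so that $\varepsilon_{\rm est}=0$ and $v=(1-\gamma/|\mathcal A|)^{-1}\le1/q$. Take the scalar feature $\phi_{s,a}=\mathbf 1\{s=x\}$ and $W=1/(1-\gamma)$. Then $\Pi_\theta$ contains only the uniform policy.

Its Q function vanishes at $z$ and equals $1+\gamma v\mathbf 1\{a=1\}$ at $x$. Under a uniform action, the latter has mean $v\le W$ and variance $\gamma^2v^2q/|\mathcal A|$. The state $x$ has occupancy $(1-\gamma)v$, so Assumption 4 holds with $\varepsilon_{\rm approx}=\gamma v\sqrt{(1-\gamma)vq/|\mathcal A|}$. Therefore

$$\beta\ge\frac{\Delta}{\varepsilon_{\rm approx}}=\frac{q}{(1-\gamma)^{3/2}}\sqrt{\frac{|\mathcal A|}{vq}}\ge\frac{q\sqrt{|\mathcal A|}}{(1-\gamma)^{3/2}}.\qquad∎$$
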